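# Reproducibility of Boosting Maps under Random Choice of Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A boosting map is the vector of normalized coefficients that AdaBoost assigns to its base classifiers. We ask whether the data determine this map, in the limit of many rounds, when each round draws a classifier with probability proportional to a function of its weighted error. We consider separable data satisfying a nondegeneracy condition, and sampling rules satisfying mild smoothness and size conditions. Exactly one such rule is reproducible on all such data. It gives a classifier with edge $r$ the weight $r/\operatorname{artanh}r$, and its map converges almost surely to the normalized hard margin SVM solution. For each of the other rules we construct two data sets with binary classifiers. On the first, the random seed decides which of several disjoint groups of classifiers receives almost all the weight. On the second, the weight almost surely moves between three groups forever.

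## 1 Introduction

We study the coefficients produced by a randomized version of AdaBoost [2, 3]. Koltchinskii, Martínez-Ramón and Posse [1] train one classifier on each functional area of the brain and combine these classifiers by boosting. They read the coefficients as a *boosting map*, which shows the areas that matter. They mention in passing that the classifier used in a round can be drawn at random, with a probability determined by its weighted error. Since the coefficients are the scientific output of the method, one would like two long runs on the same data to agree. The bounds in [1] concern the exact minimizer of the empirical risk and do not address this.

We treat separable data, a common situation when there are few examples and many areas. The steps of AdaBoost then do not tend to zero, and the weighted errors keep fluctuating. If the mean increment of a coefficient is a nonlinear function of the error, these fluctuations change the growth rate of the coefficient. We use this effect to make the algorithm imitate fictitious play in a matrix game. Within the classes of rules and data defined in Section 2, the resulting instability affects every rule except the one whose mean increment is linear. In particular, it affects uniform sampling and Gibbs sampling at any temperature.

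Earlier work on the dynamics of AdaBoost has mainly concerned the greedy choice of a classifier. Rudin, Daubechies and Schapire [4] showed that it can miss the maximum margin. Belanich and Ortiz [5] proved convergence of the combined classifier under conditions on the trajectory, including the eventual absence of ties. Wang [6] showed that the example weights need not approach a cycle, which is still compatible with convergence of the normalized coefficients. Shrinking the steps gives approximate margin maximization [7], and gradient descent converges in direction to the SVM solution [8, 9]. Boosting with random selection is analyzed in [10] through the decay of the loss. The effect of sampling *examples* on steepest descent is studied in [11].

Our convergence theorem keeps the full steps of AdaBoost and assumes nothing about the trajectory. Our counterexamples concern the normalized coefficients themselves, and they hold on an open set of initial weights.

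The last step of the convergence proof is a duality argument in the spirit of [9]. The cycling of fictitious play goes back to Shapley [12] (see also [13]). The effect of fluctuations on competitors with nonlinear responses is familiar in ecology [14].

## 2 Randomized aggregation of classifiers

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be training data with labels in $\{-1,1\}$, and let $h_1,\dots,h_N$ be classifiers with values in $[-1,1]$. Put $m_i:=(Y_ih_j(X_i))_{j\le N}$. Fix positive initial weights $w_i^0$ with sum one. Nonuniform initial weights arise, for instance, in the sequential training of [1]. For $\lambda\in\mathbb R^N$, define

$$Z(\lambda):=\sum_i w_i^0e^{-\langle m_i,\lambda\rangle},\qquad r(\lambda):=-\nabla\log Z(\lambda)=\sum_i\frac{w_i^0e^{-\langle m_i,\lambda\rangle}}{Z(\lambda)}\,m_i .$$

The number $r_j$ is the *edge* of $h_j$, and $(1-r_j)/2$ is its weighted error.

A *rule* is a positive function $\psi$ on $(-1,1)$. The algorithm starts at $\lambda=0$. Each round draws $j$ with probability proportional to $\psi(r_j)$ and adds the usual AdaBoost step $\alpha_j:=\operatorname{artanh}r_j$ to $\lambda_j$. The *boosting map* after $T$ rounds is $\hat\lambda^T:=\lambda/\|\lambda\|_1$, with $0/0:=0$. For a set $I$ of classifiers, write $\hat\lambda^T(I):=\sum_{j\in I}|\hat\lambda_j^T|$.

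A rule is *reproducible* on a data set if the distance between the maps of two independent runs from uniform initial weights tends to zero in probability as $T\to\infty$.

Let

$$\psi_*(r):=\frac{r}{\operatorname{artanh}r},\qquad \psi_*(0):=1 .$$

We call $\psi$ *admissible* if it is continuous, if $c\psi_*\le\psi\le C$ for some constants $c,C>0$, and if

$$\varphi(r):=\psi(r)\operatorname{artanh}r$$

is continuously differentiable. Examples are $\psi_*$, the constant rule, and the Gibbs rules $e^{\beta r}$ and $e^{\beta|r|}$.

Let $r^*$ be the point of $\operatorname{conv}\{m_1,\dots,m_n\}$ with the smallest Euclidean norm $|\cdot|$. Then $\langle m_i-r^*,r^*\rangle\ge0$ for all $i$. A linear combination of the classifiers separates the data exactly when $r^*\ne0$. In that case $r^*$ is proportional to the hard margin SVM solution, without offset, for the features $h_1,\dots,h_N$. We call the data *regular* if

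$$0<\|r^*\|_\infty<1 .$$

The second inequality is automatic if $|h_j|<1$. For binary classifiers, it says that none is always right, or always wrong, on the examples that carry $r^*$. It implies that all edges lie in $(-1,1)$.

**Theorem 1** *For the rule $\psi_*$, any regular data and any positive initial weights,*

$$\hat\lambda^T\to r^*/\|r^*\|_1\quad\text{almost surely.}$$

**Theorem 2** *Let $\psi$ be admissible and not a multiple of $\psi_*$, and let $0<\eta<1/2$. Use uniform initial weights.*

*(a) For every $K\ge2$ there are regular data with $\{-1,1\}$-valued classifiers, partitioned into groups $I_1,\dots,I_K$, such that almost surely there is an index $\kappa$ with*

$$\liminf_{T\to\infty}\hat\lambda^T(I_\kappa)\ge1-\eta .$$

*The index $\kappa$ is uniformly distributed on $\{1,\dots,K\}$.*

*(b) There are regular data with $\{-1,1\}$-valued classifiers, partitioned into groups $I_1,I_2,I_3$, such that almost surely*

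$$\limsup_{T\to\infty}\hat\lambda^T(I_k)\ge1-\eta\quad\text{for each }k=1,2,3 .$$

*Both almost sure statements hold for all initial weights in a neighborhood of the uniform ones. On this neighborhood, the probability of each value of $\kappa$ is bounded away from zero.*

In case (a), two independent runs stay asymptotically at $\ell_1$-distance at least $2-4\eta$ with probability at least $1-1/K$. This gives the following characterization.

**Corollary 1** *An admissible rule is reproducible on all regular data if and only if it is a multiple of $\psi_*$. The same is true if only binary classifiers are allowed.*

Note that $\psi_*$ decreases in $|r|$, so the reproducible rule prefers the *less* informative classifiers.

A larger sample does not remove the failures in Theorem 2. Let $P$ be the uniform distribution on the examples of that theorem. Running the algorithm on an i.i.d. sample from $P$ amounts to using the empirical frequencies as initial weights. With probability tending to one, these lie in the neighborhood above.

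For the proofs we pass to continuous time, letting a step on $j$ occur at rate $\psi(r_j)$. The sequence of visited states has the same law as before. For a function $F$, put

$$\Delta_jF(\lambda):=F(\lambda+\alpha_je_j)-F(\lambda),\qquad \mathcal LF:=\sum_j\psi(r_j)\Delta_jF,$$

$$M_t^F:=F(\lambda_t)-F(\lambda_0)-\int_0^t\mathcal LF(\lambda_s)\,ds .$$

Since $e^{-\alpha m}\le\cosh\alpha-m\sinh\alpha$ for $|m|\le1$, we have the standard bound [3]

$$\Delta_j\log Z\le-\log\cosh\alpha_j\le\log2-|\alpha_j| . \tag{1}$$

Let $L:=\max_i\log(1/w_i^0)$, and define

$$H(\lambda):=\langle r^*,\lambda\rangle+\log Z(\lambda)+L,\qquad f(\lambda):=\max_i\langle r^*-m_i,\lambda\rangle .$$

The function $H$ is convex and Lipschitz, with $\nabla H=r^*-r$ and $0\le f\le H\le f+L$. By (1),

$$\Delta_jH\le\alpha_jr_j^*-|\alpha_j|+\log2 . \tag{2}$$

For regular data, (2) and $H\ge0$ give

$$\Delta_jH\le\log2,\qquad |\alpha_j|\le\frac{H+\log2}{1-\|r^*\|_\infty}. \tag{3}$$

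Thus $|\lambda_t|$ is bounded by a polynomial in the number of steps, which is dominated by a Poisson variable. Consequently $M^F$ is a martingale with all moments finite whenever $F$ has polynomial growth.

## 3 Convergence of boosting maps

We prove Theorem 1. In this section, constants may depend on the data and on the initial weights.

For $\psi=\psi_*$ we have $\psi(r_j)\alpha_j=r_j$, so

$$M_t:=\lambda_t-\int_0^tr(\lambda_s)\,ds$$

is a martingale. The main task is to show that $M_t=o(t)$. The difficulty is that the steps are unbounded, and a step of large size $|\alpha|$ occurs at a rate as high as $1/|\alpha|$. We deal with this by smoothing $H$ at many scales.

For $\rho\ge1$, let

$$H_\rho(\lambda):=\min_{\lambda'}\Big\{H(\lambda')+\frac{|\lambda-\lambda'|^2}{2\rho}\Big\}$$

be the Moreau envelope [15]. Its gradient is $1/\rho$-Lipschitz. At the minimizer $\lambda'$,

$$g:=\nabla H_\rho(\lambda)=(\lambda-\lambda')/\rho=r^*-r(\lambda') .$$

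Also $H_\rho\ge0$ and $H-C\rho\le H_\rho\le H$. Monotonicity of $\nabla H$ gives $\langle g,\nabla H(\lambda)\rangle\ge|g|^2$, and the minimality of $r^*$ gives $\langle g,r^*\rangle\le0$. Hence

$$\langle g,r(\lambda)\rangle\le-|g|^2 .$$

The remainder $\Delta_jH_\rho-\alpha_jg_j$ is at most $\alpha_j^2/(2\rho)$ by smoothness. It is also at most $C\rho$, by (2) and the inequality $\alpha_jg_j\ge\alpha_jr_j^*-|\alpha_j|$. Since $\psi(r_j)|\alpha_j|\le1$, we get

$$\mathcal LH_\rho\le-|g|^2+C\sum_j\min\Big(\frac{|\alpha_j|}{\rho},\frac{\rho}{|\alpha_j|}\Big). \tag{4}$$

Hoffman's bound [16] says that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Thus every $\lambda$ is within $Cf(\lambda)$ of a point at which $f=0$, and so $H\le L$. By convexity, $|\nabla H|\ge(f-L)/(Cf)$ when $f>0$. Applying this at $\lambda'$, we find $c_0>0$, independent of $\rho$, such that $|g|\ge c_0$ whenever $H(\lambda)\ge C\rho$.

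Now put

$$U:=1+\frac1q\sum_{i=1}^qH_{2^i} .$$

Each minimum in (4) has a bounded sum over dyadic $\rho$. Hence $\mathcal LU\le-c_0^2+C/q$ whenever $H\ge C2^q$. Fix $q$ so that this bound is at most $-c_0^2/2$. The function $U$ is Lipschitz and $U-H$ is bounded, so

$$\Delta_jU\le C,\qquad \sum_j\psi(r_j)|\Delta_jU|\le C,\qquad |\alpha_j|\le CU .$$

For $|x|\le1$ and $0<\beta<1$,

$$(1+x)^{1+\beta}\le(1+x)(1+\beta x)\le1+(1+\beta)x+\beta|x| .$$

When $U$ is large we can take $x=\Delta_jU/U$, which gives

$$\mathcal LU^{1+\beta}\le U^\beta\big((1+\beta)\mathcal LU+C\beta\big).$$

For a small fixed $\beta$, it follows that $\mathcal LU^{1+\beta}\le C-cU^\beta$ everywhere. Therefore $\mathbb E\int_0^tU^\beta ds\le C(1+t)$.

We apply the Burkholder–Davis–Gundy inequality and bound the $\ell_2$-norm of the sequence of jumps by its $\ell_{1+\beta}$-norm:

$$\mathbb E\sup_{s\le t}|M_s|^{1+\beta}\le C\,\mathbb E\int_0^t\sum_j\psi(r_j)|\alpha_j|^{1+\beta}ds\le C\,\mathbb E\int_0^tU^\beta ds\le C(1+t).$$

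The Borel–Cantelli lemma at dyadic times now gives $M_t=o(t)$ almost surely.

Finally, convexity gives $\langle\lambda,\nabla H(\lambda)\rangle\ge H(\lambda)-H(0)\ge-L$. The process

$$V_t:=\int_0^t(r-r^*)\,ds=\lambda_t-M_t-tr^*$$

therefore satisfies, for almost every $t$,

$$\frac12\frac d{dt}|V_t|^2=\langle\lambda_t-M_t-tr^*,\,r-r^*\rangle\le L+2\sqrt N\,|M_t|=o(t).$$

Thus $V_t=o(t)$ and $\lambda_t/t\to r^*$. This proves Theorem 1. ∎

## 4 Matrix games and irreproducible boosting maps

We prove Theorem 2, with $K=3$ in case (b). We first choose a small $\gamma$, the reciprocal of an integer, and put $\varepsilon:=\gamma^2$. We then choose a large integer $Q$. Positive constants $c,C$ depend only on $\psi$ and $K$. Constants $c',C'$ may also depend on $\varepsilon$, but not on $Q$.

The assumption that $\psi$ is not a multiple of $\psi_*$ enters only through the next lemma.

**Lemma 1** *There are $a_0$, a rational $b>0$ and a sign $\chi$ with the following properties. The interval $J:=[a_0-3b,a_0+3b]$ lies in $(-1,1)\setminus\{0\}$, and $\varphi'>0$ on $J$. The function*

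$$D(\xi):=\chi\big(\varphi(a_0+b\xi)+\varphi(a_0-b\xi)-2\varphi(a_0)\big)$$

*satisfies $c\xi^2\le D(\xi)\le C|\xi|$ for $|\xi|\le1$.*

*Proof.* We have $\varphi(0)=0$ and $\varphi'(0)=\psi(0)>0$. Consider the component of $\{\varphi'>0\}$ that contains $0$. If $\varphi'$ were constant there, the component would be all of $(-1,1)$ and $\psi$ would be a multiple of $\psi_*$. So the component contains an interval $[s_1,s_2]\not\ni0$ on which $\varphi$ differs from its chord $\ell$.

For a suitable sign $\chi$ and small $c$, the function $\chi(\varphi-\ell)(s)+c(s-s_1)(s_2-s)$ has a negative minimum at an interior point $a_0$. Its symmetric second differences at $a_0$ are nonnegative. For small $b$ this gives the lower bound on $D$. The upper bound holds because $\varphi$ is Lipschitz on $J$. ∎

**A real-valued model.** Define a $K\times K$ matrix $G^0$, with indices modulo $K$, by

$$\text{(a)}\quad(G^0u)_k:=u_k,\qquad\qquad\text{(b)}\quad(G^0u)_k:=\gamma u_{k-1}-u_{k+1} .$$

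These are a coordination game and a rock-paper-scissors game. Subtract a constant from all entries to obtain a matrix $G$ with zero row and column sums. In both cases $G$ is invertible on $\mathbf 1^\perp$. Fix a rational $a$ with $|a-a_0|\le\varepsilon$.

The model has $2K$ examples $i=(k,\sigma)$, with $k\le K$ and $\sigma=\pm1$, which we call *types*. They have uniform initial weights. For each $l\le K$ there is a group of classifiers, specified by the values $\mu_{ij}=Y_ih_j(X_i)$:

- two *probes* $j=(l,\tau)$, $\tau=\pm1$, with $\mu_{ij}:=a+b\sigma\tau\mathbf 1\{k=l\}-\varepsilon\chi G_{kl}$;
- $\varepsilon^{-4}$ *markers*, each with $\mu_{ij}:=\varepsilon^3\mathbf 1\{k=l\}$.

The probes drive the dynamics. The markers barely affect it, but they carry most of the map. All entries are rational and lie in $(-1,1)$. Any single probe, multiplied by the sign of $a_0$, separates the types.

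Write $\theta$ for the coefficient vector of this model, and $Z_0,\mathcal L_0$ for its loss and generator. Let $\nu_l$ be the sum of the marker coefficients of group $l$, and let $S_l$ be the sum of $|\theta_j|$ over the whole group. Put

$$x_k:=b(\theta_{k,-}-\theta_{k,+}),\qquad p_k:=\varepsilon\chi\sum_lG_{kl}(\theta_{l,+}+\theta_{l,-})-\varepsilon^3\nu_k .$$

The margin of type $(k,\sigma)$ is $a\sum_{l,\tau}\theta_{l,\tau}-p_k-\sigma x_k$. Its normalized weight $\omega_{k,\sigma}$ is therefore proportional to $e^{p_k+\sigma x_k}$. Define

$$W_k:=\omega_{k,+}+\omega_{k,-},\qquad \xi_k:=W_k\tanh x_k,\qquad \bar p:=\max_lp_l,\qquad y_k:=|x_k|+p_k-\bar p .$$

Note that $W_k\le e^{y_k}$. The probe $(l,\tau)$ has edge $a_l+\tau b\xi_l$, where $a_l=a_0+O(\varepsilon)$ does not depend on $\tau$. Each marker of group $l$ has edge $\varepsilon^3W_l$. Finally, let

$$F_l:=\varepsilon^{-1}\log\big(1+2e^{\varepsilon(p_l-\bar p)}\cosh(\varepsilon x_l)\big)\ge0 .$$

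**Lemma 2** *For all $\theta$,*

$$\mathcal L_0(p_k/\varepsilon)=\sum_lG_{kl}D(\xi_l)+O(\varepsilon), \tag{5}$$

$$\mathcal L_0|\xi|^2\ge c-C|\xi|^2, \tag{6}$$

$$\mathcal L_0F_l\le-cW_l\mathbf 1\{|x_l|\ge1/\varepsilon\}+C\varepsilon, \tag{7}$$

$$\mathcal L_0\nu_l\ge cW_l/\varepsilon,\qquad \mathcal L_0S_l\le C+CW_l/\varepsilon . \tag{8}$$

*Proof.* Probe steps have rates and absolute sizes in $[c,C]$, and they change $p$ by $O(\varepsilon)$. Marker steps have total rate $O(\varepsilon^{-4})$, leave $x$ fixed, and change $p$ by $O(\varepsilon^6)$. So the markers contribute $O(\varepsilon^2)$ to the drift of any $C$-Lipschitz function of $(x,p)$.

The drift of a coefficient is $\varphi$ of its edge. Together with $G\mathbf 1=0$ this gives (5), and together with $\varphi'(0)>0$ it gives (8).

For (6), take $k$ with $W_k\ge1/K$. A step on the probe $(k,+)$ moves $x_k$ by at least $c$ and keeps $W_k\ge c$. The values of $|\xi|^2$ before and after this step thus sum to at least $c$, so this probe contributes at least $c-C|\xi|^2$. Every other probe contributes at least $-C|\xi|^2$.

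For (7), note that $F_l$ is $C$-Lipschitz in $(x,p)$, that $|\partial_{x_l}^2F_l|\le\varepsilon$, and that $\partial_{x_l}F_l$ has the sign of $x_l$. The drift of $x_l$ is $b(\varphi(a_l-b\xi_l)-\varphi(a_l+b\xi_l))$. Since $\varphi'\ge c$ on $J$, Taylor's formula gives

$$\mathcal L_0F_l\le-c|\xi_l|\,|\partial_{x_l}F_l|+C\varepsilon .$$

Suppose that $|x_l|\ge1/\varepsilon$. If $y_l\ge-1/\varepsilon$, then $|\partial_{x_l}F_l|\ge\tanh(1)/(1+e)$ and $|\xi_l|\ge cW_l$. Otherwise $W_l\le e^{-1/\varepsilon}\le\varepsilon$. In both cases (7) follows. ∎

**Binary classifiers.** Choose a positive integer $d$ such that all the numbers $d(2\pm1-\mu_{ij})/4$ are integers. Draw a type $i$ uniformly. Given $i$, and independently for each $j$, draw a sign $B_j$ with mean $\mu_{ij}$. Then draw $(g_{j1},\dots,g_{jd})$ uniformly among the sign vectors that satisfy

$$B_j=\mu_{ij}+\frac2d\sum_{e=1}^dg_{je} . \tag{9}$$

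Given $i$, the vector $g$ has mean zero and a nonsingular covariance matrix. Indeed, its blocks are independent and exchangeable, the sum of a block has mean zero and positive variance, and the difference of two coordinates of a block has positive variance.

The law of $(i,B,g)$ has rational probabilities, so it is the uniform law on a finite list with repetitions. This list, of length $n$, is our training set, with all labels equal to $1$. The classifiers are the $B_j$ and $Q$ copies of each $g_{je}$. The group $I_l$ consists of the classifiers built from group $l$ of the model. We allow any initial weights with

$$\max_{i\le n}|\log(nw_i^0)|\le1/Q ,$$

and all bounds below are uniform over these weights.

From now on, $\theta_j$ is the coefficient of $B_j$, and $x,p,W,\xi$ and so on are the functions of $\theta$ defined above. Let $z_{je}$ be $2\theta_j/d$ plus the sum of the coefficients of the copies of $g_{je}$. By (9), the margin of the example $(i,B,g)$ is

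$$\langle\mu_i,\theta\rangle+\langle g,z\rangle .$$

Frequent steps on the many copies will keep $z$ small on average. We measure this by

$$\Lambda:=\log Z(\lambda)-\log Z_0(\theta)+1/Q .$$

Let $\mathbb E_i$ denote expectation given the type, and put $\Lambda_0:=\log\sum_i\omega_i\mathbb E_ie^{-\langle g,z\rangle}$. Then $\Lambda_0\le\Lambda\le\Lambda_0+2/Q$. The function $\Lambda_0$ is convex in $z$ and vanishes at $z=0$. By the properties of $g$, it is at least $c'\min(|z|^2,|z|)$, uniformly in $\theta$. In particular $\Lambda\ge0$. Convexity gives $|\nabla_z\Lambda_0|\ge\Lambda_0/|z|$, and the edges $r_{je}$ of the $g_{je}$ differ from the coordinates of $-\nabla_z\Lambda_0$ by at most $1/Q$. Hence

$$|z|^2\le C'(\Lambda+\Lambda^2),\qquad \sum_{j,e}r_{je}^2\ge c'\min(\Lambda,1)-C'/Q . \tag{10}$$

The step of a binary classifier is half the logarithm of a ratio of two weights. Comparing with the case of $z=0$ and uniform initial weights, we obtain

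$$|\text{step of }B_j-\text{model step of }j|\le\|z\|_1+1/Q,\qquad|\text{step of }g_{je}|\le\|z\|_1+1/Q . \tag{11}$$

By (1), a step on $B_j$ increases $\Lambda$ by at most $\log2$. A step $\alpha$ on a copy of $g_{je}$ decreases $\Lambda$ by at least $\log\cosh\alpha$.

Let $\mathcal F$ be the finite family of Lipschitz functions of $\theta$ to which $\mathcal L_0$ is applied in Lemma 2. For the process with binary classifiers, put

$$\mathcal R:=\sup_{t\ge0}\max_{F\in\mathcal F}\Big\{\Big|F(\theta_t)-F(\theta_0)-\int_0^t\mathcal L_0F(\theta_s)\,ds\Big|-\varepsilon t\Big\}.$$

**Lemma 3** *If $Q$ is large enough, the binary data are regular, and there is $R_0$ such that the following holds from every starting state with $\Lambda\le1$.*

*(i) $\mathcal R<\infty$ almost surely, and $\mathbb P\{\mathcal R\le R_0\}\ge1/2$.*

*(ii) Almost surely, $\limsup t^{-1}\int_0^t\Lambda\,ds\le1/4$.*

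*(iii) Almost surely, $\sum_{j\in I_l}|\lambda_j|=3S_l+o(t)$ for each $l$.*

*Proof.* A separating $\theta$ together with $z=0$ separates the binary data. The uniform average of the vectors $m_i$ has zero $g$-coordinates, so $|r^*|\le C'$. Since each $g_{je}$ has $Q$ copies, the $g$-coordinates of $r^*$ are at most $C'Q^{-1/2}$ in absolute value. By (9), its $B$-coordinates are at most $\max|\mu_{ij}|+C'Q^{-1/2}<1$ in absolute value. So the data are regular.

For $r=\tanh\alpha$ we have $\log\cosh\alpha\ge\alpha r/2$. Admissibility then gives $\psi(r)\log\cosh\alpha\ge cr^2$. Put $\Phi_q:=\Lambda+\Lambda^{q+1}$ for $q\in\{2,6\}$. A decrease of $\Lambda$ by $\delta$ decreases $\Phi_q$ by at least $(1+\Lambda^q)\delta$. By (10), for large $Q$,

$$\mathcal L\Phi_q\le(1+\Lambda^q)\big(C'-c'Q\min(\Lambda,1)\big),$$

and so, after adjusting the constants,

$$\mathcal L\Phi_q\le C'-c'Q(\Lambda+\Lambda^q).$$

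With $q=6$ this gives $\mathbb E\int_0^t\Lambda^6ds\le C'(1+t)$. With $q=2$ it gives

$$\Phi_2(\lambda_t)+c'Q\int_0^t(\Lambda+\Lambda^2)\,ds\le2+C't+M_t^{\Phi_2} . \tag{12}$$

Consider the martingales $M^{\Phi_2}$ and $M^F$, $F\in\mathcal F$. Consider also the increments of the differences between the coefficients of two copies of one classifier, which are martingales as well. By (10) and (11), all their jumps are at most $C'(1+\Lambda^3)$. Their second moments are thus at most $C_Q(1+t)$, where $C_Q$ may depend on $\varepsilon$ and $Q$ but not on the starting state. Doob's inequality at dyadic times shows that each such martingale $M$ satisfies

$$\mathbb E\sup_t\frac{M_t^2}{(1+t)^{4/3}}\le C_Q . \tag{13}$$

The model edges stay in a compact subinterval of $(-1,1)$, and $\psi$ is continuous and bounded. So (11) gives, for large $Q$,

$$|\mathcal LF-\mathcal L_0F|\le\varepsilon/4+C'|z|^2,\qquad F\in\mathcal F .$$

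By (10) and (12), the integral of the right side over $[0,t]$ is at most $\varepsilon t/2+C'(1+|M_t^{\Phi_2}|)$ when $Q$ is large. With (13), this proves (i).

Inequalities (12) and (13) also give (ii), and they show that $z_t=o(t)$. Every copy of $g_{je}$ therefore has coefficient $-2\theta_j/(dQ)+o(t)$, which proves (iii). ∎

**Reaching a lead.** Call a state *tame* if $\Lambda\le1$ and $\max_ly_l\le2/\varepsilon$. The initial state $\lambda=0$ is tame.

**Lemma 4** *For large $Q$, the process almost surely visits tame states at arbitrarily large times. Moreover, for every $R_1>0$ there is $\delta>0$ with the following property. From any tame state with $p_k=\bar p$, with probability at least $\delta$, the state at time $1$ is tame and satisfies $p_k-p_l\ge\varepsilon R_1$ for all $l\ne k$.*

*Proof.* By (7) and Lemma 3(i), the upper time average of $\sum_lW_l\mathbf 1\{|x_l|\ge1/\varepsilon\}$ is at most $C\varepsilon$. With Lemma 3(ii), this yields arbitrarily large times at which this sum is at most $1/2$ and $\Lambda\le1$. At those times

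$$\sum_le^{p_l}\cosh x_l\le2Ke^{\bar p+1/\varepsilon},$$

so $y_l\le1/\varepsilon+\log(4K)\le2/\varepsilon$ for all $l$.

For the second claim, use (10) and (11) to choose $\Lambda_*\in(0,1]$, independent of large $Q$, such that the binary probes $B_{l,\pm}$ have edges in $J$ whenever $\Lambda\le\Lambda_*$. Choose $\zeta\in[0,\infty)^K$ such that

$$\chi\operatorname{sign}(a_0)\,G\zeta=(R_1+C)e_k\quad\text{modulo }\mathbf 1 .$$

This is possible because $G$ is invertible on $\mathbf 1^\perp$ and $G\mathbf 1=0$.

We now prescribe a sequence of steps. For each $l$, take steps on $B_{l,\pm}$ until their absolute sizes sum to at least $\zeta_l$. Each time, use the probe that moves $x_l$ in the direction of zero. Before each of these steps, and once at the end, take steps on a $g_{je}$ of largest absolute edge until $\Lambda\le\Lambda_*$.

For large $Q$, (10) shows that each step on a $g_{je}$ decreases $\Lambda$ by a fixed amount. We have $\Lambda\le2$ throughout. Hence the number of prescribed steps is bounded, and by (11) their rates are bounded below. The total rate is bounded above. So with probability at least some $\delta>0$, these are exactly the steps taken during $[0,1]$.

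Each $\zeta_l$ is overshot by a bounded amount, so each $p_k-p_l$ with $l\ne k$ has grown by at least $\varepsilon R_1$. Also $|x_l|\le\max(|x_l(0)|,C)$, whence $y_l\le\max(y_l(0),C)$. The final state is therefore tame. ∎

**Fictitious play.** Start the process at a tame state and suppose that $\mathcal R\le R_0$. Define

$$u_l(t):=\int_0^tD(\xi_l)\,ds,\qquad \pi(t):=p(0)/\varepsilon+G^0u(t),\qquad E(t):=R+C\varepsilon t .$$

Here $R\ge2/\varepsilon^2$ is a large constant that does not depend on the starting state. The functions $u_l$ are continuous and nondecreasing. By (5), $p(t)/\varepsilon$ equals $\pi(t)$ up to a multiple of $\mathbf 1$ and an error of at most $E(t)$ in each coordinate.

Say that $l$ *lags* at time $t$ if $\pi_l(t)\le\max_k\pi_k(t)-3E(t)$. In that case $p_l\le\bar p-2/\varepsilon$, so either $|x_l|\ge1/\varepsilon$ or $W_l\le\varepsilon$. At a tame state $F_l\le C/\varepsilon$. We integrate (7) and (6), use Lemma 1, and take the constants in $E$ large enough. This gives, for $0\le s\le t$,

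$$\int_0^t\big(W_l+D(\xi_l)\big)\mathbf 1\{l\text{ lags}\}\le E(t), \tag{14}$$

$$c(t-s)-E(t)\le\sum_l\big(u_l(t)-u_l(s)\big)\le C(t-s). \tag{15}$$

Thus $u$ grows at a steady pace, and almost all of its growth is in coordinates with nearly maximal payoff $\pi$.

Put $A:=K+20$. Say that $k$ has a *clear lead* at time $s$ if $\pi_k(s)-\pi_l(s)\ge AE(s)$ for all $l\ne k$. Write

$$\bar W_k(t):=\frac1t\int_0^tW_k\,ds .$$

**Lemma 5** *Suppose that (14) and (15) hold and that $k$ has a clear lead at time $0$. In case (a), $\liminf\bar W_k\ge1-C\gamma$. In case (b), $\limsup\bar W_l\ge1-C\gamma$ for every $l$.*

*Proof.* (a) If all $l\ne k$ lag throughout $[0,t]$, then $u_l(t)\le E(t)$ and $u_k(t)\ge ct-KE(t)$. For small $\varepsilon$ it follows that

$$\pi_k(t)-\pi_l(t)\ge AR+ct-(K+1)E(t)>3E(t).$$

By continuity, all $l\ne k$ lag forever, and (14) gives the claim.

(b) Suppose that index $1$ has a clear lead at time $s$. We show that index $2$ later gains one. Put $\Gamma:=\pi_1(s)-\pi_2(s)$ and $v_l(t):=u_l(t)-u_l(s)$. Then

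$$\pi(t)-\pi(s)=(\gamma v_3-v_2,\ \gamma v_1-v_3,\ \gamma v_2-v_1).$$

Let $s_1$ be the first time after $s$ at which $\pi_1-\pi_2=3E$. Let $s'$ be the first time after $s$ at which either $\pi_2-\pi_1=AE$ or $\max_l\pi_l-\pi_3=3E$. Both times may a priori be infinite.

Consider a finite $t\in[s,s']$. Index $3$ lags on $[s,t]$, and index $2$ lags on $[s,t\wedge s_1]$. So $v_3(t)\le E(t)$ and $v_2(t\wedge s_1)\le E(t)$. If $t\ge s_1$, the change of $\pi_2-\pi_1$ over $[s_1,t]$ gives

$$\gamma\big(v_1(t)-v_1(s_1)\big)+v_2(t)-v_2(s_1)\le(A+5)E(t). \tag{16}$$

In either case $v_2(t)\le(A+6)E(t)$. Then (15) gives $c(t-s)\le v_1(t)+(A+8)E(t)$. Since $E(t)-E(s)=C\varepsilon(t-s)$, we obtain

$$E(t)\le2E(s)+C\varepsilon v_1(t). \tag{17}$$

Using $\pi_1$ before $s_1$ and $\pi_2$ after $s_1$, we see that $\max(\pi_1,\pi_2)(t)\ge\pi_1(s)-5E(t)$. Also $\gamma v_2(t)\le E(t)$ for small $\gamma$. With (17), this yields

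$$\max(\pi_1,\pi_2)(t)-\pi_3(t)\ge AE(s)+v_1(t)-6E(t)\ge4E(t)+v_1(t)/2 . \tag{18}$$

So the second alternative in the definition of $s'$ cannot occur.

If $s'$ were infinite, we would have $\gamma v_1\le\Gamma+(A+2)E$ forever. By (17) and $\varepsilon=\gamma^2$, first $v_1$ and then $E$ would be bounded, which is false. Thus $s<s_1<s'<\infty$.

At time $s_1$, (17) gives

$$\gamma v_1\ge\Gamma-4E(s_1)\ge\Gamma/2-\gamma v_1 .$$

So $V:=v_1(s')$ is at least $\Gamma/(4\gamma)$, and (17) gives $E(s')\le C\gamma V$. By (18),

$$\pi_2(s')-\pi_3(s')\ge V/2\ge AE(s').$$

Index $2$ therefore has a clear lead at $s'$. By (15), the length of the epoch $[s,s']$ lies between $cV$ and $CV$.

We repeat this argument cyclically, starting from time $0$. Each value of $V$ is at least $1/(8\gamma)$ times the previous one. The epoch lengths thus grow by a factor of at least $c/\gamma$, and every epoch satisfies $s\le C\gamma s'$. By (15) and (16), $s'-s_1\le CE(s')/\gamma$. For an epoch led by index $1$, we conclude from (14) that

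$$\int_0^{s'}(1-W_1)\le s+2E(s')+(s'-s_1)\le C\gamma s'+CR/\gamma .$$

Each index leads infinitely many epochs, so the claim follows. ∎

**Proof of Theorem 2.** In case (a), let $\Omega$ be the event that $\liminf\bar W_k\ge1-C\gamma$ for some $k$. In case (b), let it be the event that $\limsup\bar W_k\ge1-C\gamma$ for all $k$. Both events are invariant under time shifts.

We apply Lemma 4 with $R_1=AR$, and then Lemma 3(i) and Lemma 5. They show that $\Omega$ has probability at least $\delta/2$ from every tame state. By Lévy's zero-one law, the conditional probability of $\Omega$ given the past converges to $\mathbf 1_\Omega$. By the Markov property, it is at least $\delta/2$ at each visit to a tame state. These visits never stop, so $\mathbb P(\Omega)=1$.

Consider a large time $t$ at which $\bar W_k(t)\ge1-2C\gamma$. By (8) and Lemma 3(i),

$$S_k\ge\nu_k\ge ct/\varepsilon,\qquad S_l\le C\gamma t/\varepsilon\quad(l\ne k).$$

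By Lemma 3(iii), the group $I_k$ then carries a fraction at least $1-C\gamma$ of the boosting map. For $C\gamma\le\eta$ this proves both almost sure statements.

At the initial state $p=0$, so Lemma 4 applies to every $k$. In case (a), each value of $\kappa$ thus has probability at least $\delta/2$. With uniform initial weights, the construction is invariant under cyclic shifts of the groups. The index $\kappa$ is unique because $\eta<1/2$, so it is uniformly distributed. ∎

The construction uses repeated classifiers, but the disagreement between runs is not a matter of representing one function in several ways. In case (a), (5) and (6) give $p_\kappa-p_l\ge c\varepsilon t$ for $l\ne\kappa$ and large $t$, while $\|\lambda_t\|_1\le Ct/\varepsilon$. The average margin of the normalized classifier on the examples of types $(\kappa,\pm)$ is therefore smaller, by at least $c\varepsilon^2$, than on those of types $(l,\pm)$. Different values of $\kappa$ give different aggregate classifiers.

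## 5 Future goals

Our results are asymptotic in the number of rounds, and the data sets in Theorem 2 are large and built for the given rule. It remains to find out how strong the effect is on data of the size used in fMRI studies.

We have also restricted the sampling weight of a classifier to depend on its own edge alone. A general rule could depend on the whole vector of edges. The SVM map of Theorem 1 need not be sparse, whereas the theory in [1] rests on sparsity. It would be useful to know whether some rule of this wider kind, still with full AdaBoost steps, is reproducible and also favors sparse maps.
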